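# Spiral Level Sets + Random Steps = Slow Burn-In for the Ball Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Vempala proved that an isotropic logconcave density in $\mathbb R^n$ whose support has diameter $D$ has log-Sobolev constant $\Omega(1/D)$. They stated as a consequence that the ball walk with step size $\Theta(1/\sqrt n)$ needs only $O(n^2D)$ proper (accepted) steps to mix, wherever it starts. We show that this bound does not hold uniformly in the starting point, even for densities with log-Sobolev constant $\Omega(1)$.

Let the step size be $\lambda/\sqrt n$ with $\lambda$ fixed, and let $13\sqrt n\le D\le n^{O(1)}$. The *burn-in time* is the number of proper steps needed to reach a point where the density is within a factor $e^{600n}$ of its maximum. We prove that its worst case, over isotropic logconcave densities and starting points, is
$$\Theta(nD^2)\ \text{ if }\lambda\le 1/64,\qquad n^{3+o(1)}D^2\ \text{ if $\lambda$ exceeds a universal constant.}$$
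For $D=13\sqrt n$, a constant-factor increase of the step size thus raises the burn-in time from $\Theta(n^2)$ to $n^{4+o(1)}$. The lower bounds also apply to mixing, while the upper bounds concern burn-in only. The examples have extremely steep tails and do not affect the known results for uniform distributions on convex bodies.

## 1 Introduction

This paper asks how long the ball walk can take when it starts far out in the tail of a logconcave density. Let $B$ be the Euclidean unit ball.

**Definition 1.** From a point $x$, the *ball walk* with step size $\delta$ for a density $p$ proposes a uniform point $y\in x+\delta B$ and moves there with probability $\min\{1,p(y)/p(x)\}$. The step is *proper* if the move is made. The chain of proper steps is the *speedy walk*.

Near a corner, the ball walk can waste exponentially many proposals. The speedy walk of Kannan, Lovász and Simonovits [KLS97] removes this obstacle, so one can hope for bounds that hold from every starting point.

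Call a density *isotropic* if it has mean zero and identity covariance. For an isotropic convex body of diameter $D$ and $\delta=\Theta(1/\sqrt n)$, the work of Kannan, Lovász and Montenegro [KLM06] gives mixing in $O^*(n^2D^2)$ proper steps. Lee and Vempala replaced $D^2$ by $D$ using the log-Sobolev constant $\rho_p$, the largest $\rho$ with $\rho\,\mathrm{Ent}_p(f^2)\le 2\,\mathbb E_p|\nabla f|^2$ for all smooth $f$.

**Theorem 2** ([LV17]). *If $p$ is isotropic and logconcave, and its support has diameter $D$, then $\rho_p\gtrsim 1/D$.*

Theorem 11 of [LV17] asserts a mixing bound of $O^*(n^2D)$ proper steps for all such densities and all starting points of positive density. A truncated cone is given there as a matching lower bound for $2\sqrt n\le D\le n/2$. The combined paper [LV24] states the mixing theorem for convex bodies (Theorem 18 of the arXiv version), although the abstract of that version retains the claim for densities. The resulting exponent $2.5$ for $D\approx\sqrt n$ has served as a benchmark for cold-start sampling [KV26].

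The isoperimetric side of the subject has since advanced. The KLS conjecture has been proved (see [BKL26]), as has a dimension-free log-Sobolev inequality for subgaussian logconcave measures [OAI26]. However, a mixing bound derived from a log-Sobolev inequality depends on the starting density, at best through a double logarithm. For a convex body this factor is harmless. For a general density it is not bounded in terms of $n$ and $D$. We study the part of the run that it accounts for.

**Definition 3.** For a logconcave density $p$, taken upper semicontinuous, put $V=\log(\max p/p)$ and $L_v=\{V\le v\}$. The *bulk* of $p$ is $L_{600n}$. The *burn-in time* $\mathcal T_\lambda(n,D)$ is the least $t$ with the following property. For every isotropic logconcave $p$ with support of diameter at most $D$, and every start with $p(x)>0$, the speedy walk with $\delta=\lambda/\sqrt n$ visits the bulk within $t$ steps with probability at least $1/2$.

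The bulk always has measure at least $599/600$.

### 1.1 Results

Throughout, $\lambda>0$ and $A\ge1$ are fixed, $n$ is large in terms of $\lambda$ and $A$, and
$$13\sqrt n\le D\le n^A. \tag{1.1}$$

**Theorem 4.** *There is a universal constant $\lambda_1$ such that, under (1.1):*

*(a) If $\lambda\le1/64$, then $nD^2/\lambda\lesssim\mathcal T_\lambda(n,D)\lesssim nD^2/\lambda^2$.*

*(b) If $\lambda\ge\lambda_1$, then for some $C=C(\lambda,A)$,*
$$n^3D^2e^{-C\sqrt{\log n}}\le\mathcal T_\lambda(n,D)\le n^3D^2e^{C\sqrt{\log n}}.$$

Both lower bounds come from one construction.

**Theorem 5.** *Assume (1.1). There are an isotropic logconcave density $p$ with support of diameter at most $D$, a starting point of positive density, and an integer $T\gtrsim nD^2/\lambda$ with the following property. With probability at least $1-1/n$, the ball walk with step size $\lambda/\sqrt n$ stays outside the bulk for $T$ steps, of which at least $T/3$ are proper. If $\lambda\ge\lambda_1$, one can take $T\ge n^3D^2e^{-C(\lambda,A)\sqrt{\log n}}$.*

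So the delay is not caused by rejections, which drive lower bounds for Metropolis chains such as those in [LST21, BJ22]. It is not caused by poor isoperimetry either.

**Corollary 6.** *In Theorem 5 one can also require that $\rho_p\gtrsim1$, and that for all $t\le T/3$ the law of the speedy walk at time $t$ has total variation distance at least $1-2/n$ both from $p$ and from its own stationary law.*

Hence a bound of $n^2D\,\mathrm{polylog}(nD)$ from every start fails for each fixed $\lambda$, for instance at $D=n^2$. For $\lambda\ge\lambda_1$ it fails already at $D=13\sqrt n$, and so does the weaker bound $n^2D^2\,\mathrm{polylog}(nD)$. This does not contradict Theorem 2, the results for convex bodies, or bounds that depend on the starting density.

The construction is essentially the worst possible.

**Theorem 7.** *Let $p$ be isotropic and logconcave with support of diameter at most $D$. Start the speedy walk with $\delta=\lambda/\sqrt n$ at any point of positive density.*

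*(a) If $\lambda\le1/64$, the expected time to reach the bulk is at most $nD^2/\lambda^2$.*

*(b) For every fixed $\lambda$, under (1.1), the walk reaches the bulk within $n^3D^2e^{C(\lambda,A)\sqrt{\log n}}$ steps with probability at least $2/3$.*

We do not locate the transition inside $(1/64,\lambda_1)$, and we do not bound the time needed to mix after the bulk is reached.

## 2 Approach: Spiral level sets

Here is an informal outline. In a very steep tail, the filter accepts exactly the downhill proposals. Each proper step then pushes the walk a distance of about $\sigma=\delta/\sqrt n$ along the inward normal of its level set. The level sets contain a ball of constant radius, so the push lowers $|x|^2$ by at least about $\sigma=\lambda/n$. The random part of the step raises $|x|^2$ by about $\delta^2=\lambda^2/n$. For small $\lambda$ the push wins. For large $\lambda$ the two effects can be held in balance for a very long time.

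The construction has three ingredients.

1. In $n^{o(1)}$ coordinates we build a closed curve that stays ahead of each of its normal hyperplanes for a length of about the square of its diameter (Lemma 11). A moving wall pushes the walk along it.
2. We bend the wall so that it damps each mode of the deviation from the curve separately (Lemmas 12 and 15).
3. We couple the wall to the norm of the remaining coordinates. A tiny decrease in that norm clears all the old walls, so the walk can be sent around the curve many times (Lemma 13).

Descent curves of convex functions are *self-contracted*. Their length is studied in [MP91, DLS10, GBR21], and the converse problem of building a convex function from a curve in [DL18]. Helices appear in this setting in [DDD18], and sums of circles at separated scales go back to Kahane's quasi-helices [Kah81]. We also recall an unpublished construction, by Angel, Bubeck, Merchán and Nazarov, of self-contracted curves with length exponential in the dimension. We claim no novelty for the existence of long curves. The work here lies in making a random walk follow one repeatedly, around an isotropic core.

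For the matching upper bound, we turn a Brenier potential into a Lyapunov function. It shows that the current level set must lose an $n^{-o(1)}$ fraction of its volume about every $D^2/\sigma^2$ steps. The use of the arithmetic–geometric mean inequality there is borrowed from the transport proof of the isoperimetric inequality (see [Vil03]).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\sigma=\delta/\sqrt n$. Implied constants are universal unless indicated. By the spherical cap bound, a rotation-invariant random vector $w\in\delta B$ satisfies
$$\mathbb P(\langle w,u\rangle\ge t\sigma)\le e^{-t^2/2}\qquad(|u|=1,\ t>0).\tag{3.1}$$

### 3.1 Drift

The following is a standard estimate in the style of Hajek [Haj82].

**Lemma 8.** *Let $Y_t$ be adapted with $Y_0=0$, and let $\tau$ be a stopping time. Suppose that for $t<\tau$ we have $|Y_{t+1}-Y_t|\le b\le G/4$, and $\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le-\mu<0$ whenever $Y_t\ge G/2$. Then*
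$$\mathbb P\Big(\max_{t\le T\wedge\tau}Y_t\ge G\Big)\le Te^{-\mu G/(2b^2)}.$$

*Proof.* Each excursion above $G/2$ starts below $3G/4$. During it, $\exp(2\mu Y_t/b^2)$ is a supermartingale by Hoeffding's lemma. Apply the maximal inequality to each of the at most $T$ excursions. ∎

### 3.2 Logconcave functions

The next result is used only for Theorem 7(b). It is Theorem 1.5 of Bizeul and Klartag [BK25], with the KLS constant bounded by [BKL26, Theorem 1.1].

**Theorem 9.** *Let $X$ be isotropic and logconcave in $\mathbb R^n$, $n\ge2$, and let $G$ be standard Gaussian. Every nonnegative, convex, positively homogeneous $\mathcal N:\mathbb R^n\to\mathbb R$ satisfies $\mathbb E\,\mathcal N(G)\lesssim\sqrt{\log n}\;\mathbb E\,\mathcal N(X)$.*

**Lemma 10.** *For isotropic logconcave $p$, we have $V(0)\le\mathbb E_pV\le n$ and $\frac14B\subseteq L_{10n}$. Moreover, for a universal $C$, every rotation-invariant $w\in\delta B$ lies in $C\sigma\sqrt{\log n}\,L_{10n}$ with probability at least $1/2$.*

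*Proof.* The bound $\mathbb E_pV\le n$ is standard [BM11], and Jensen's inequality gives $V(0)\le n$. Thus $p(L_{10n})\ge0.9$. Every halfspace $\{\langle u,x\rangle\ge1/4\}$ with $|u|=1$ has measure at least $1/e-1/4>0.1$ [LoV07, Lemmas 5.4 and 5.5]. So no such halfspace misses $L_{10n}$, and the inclusion follows.

By convexity, the gauge $\mathcal N$ of $L_{10n}$ is at most $1+V/(9n)$. Theorem 9 gives $\mathbb E\mathcal N(w)\le\delta\,\mathbb E\mathcal N(G)/\mathbb E|G|\lesssim\sigma\sqrt{\log n}$. Now use Markov's inequality. ∎

## 4 Main proof

In this section we prove Theorem 5.

### 4.1 The curve

Let $q_j=64^j$, $m_0=1$ and $m_j=q_1\cdots q_j$. Fix $J\ge1$. Take one coordinate plane for each pair $(j,k)$ with $1\le j\le J$ and $1\le k<q_j$. Their direct sum is $\mathbb R^N$, where $N\le4q_J$.

Let $\Omega$ be the skew-symmetric matrix that generates rotation with frequency $k/m_j$ in plane $(j,k)$, and let $U_s=e^{s\Omega}$. Let $\nu$ be a unit vector whose component in that plane has squared length
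$$\frac{q_j-k}{Zm_j},\qquad\text{where } Z=\sum_{j\le J}\frac{q_j-1}{2m_{j-1}}\in[31,65].$$
Put $x_*=\Omega^{-1}\nu$. Our curve is $s\mapsto U_sx_*$, and its unit tangent is $U_s\nu$. Note that $\langle x_*,\nu\rangle=0$.

Write $|\Omega|=(\Omega^T\Omega)^{1/2}$ and define the dual pair of $U_s$-invariant norms
$$\|y\|^2=\langle y,|\Omega|y\rangle,\qquad\|y\|_*^2=\langle y,|\Omega|^{-1}y\rangle.$$
All frequencies lie in $[1/m_J,1]$. Hence, for $u\ge0$,
$$|\Omega y|\le\|y\|\le|y|\le\sqrt{m_J}\,\|y\|,\qquad\|(U_u-I)y\|\le2\min(u,1)\|y\|.\tag{4.1}$$
Direct summation gives $1\le\|x_*\|=\|\nu\|_*\le q_J$. Let $\Gamma\ge C_1q_J^3$, where $C_1$ is a large universal constant. In particular $N\le\Gamma$ and $q_J\le\sqrt\Gamma$.

**Lemma 11.** *The $\ell_1$ norm of $U_s\nu$ is $O(1)$. The function $F(u)=\langle U_ux_*,\nu\rangle$ satisfies $|F|\le\Gamma$, and*
$$F(u)\ge\min(u,1)/65\qquad\text{for }0\le u\le m_J.$$

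*Proof.* The $\ell_1$ norm is at most $\sum_jq_j/\sqrt{m_{j-1}}=O(1)$, and $|F|\le\|x_*\|\|\nu\|_*\le\Gamma$. Since $F'(u)=\langle U_u\nu,\nu\rangle$,
$$ZF(u)=\sum_{j\le J}q_jG_{q_j}(u/m_j),\qquad G_q(v)=\sum_{k=1}^{q-1}\Big(1-\frac kq\Big)\frac{\sin kv}{k}.$$
In terms of the Fejér kernel,
$$G_q(v)=\frac12\int_0^v\frac{\sin^2(qt/2)}{q\sin^2(t/2)}\,dt-\frac v2.$$
By periodicity, $G_q\ge-\pi$ everywhere. The kernel is at least $4q/\pi^2$ on $[0,\pi/q]$. So for $v\in[0,1]$ and $q\ge64$,
$$G_q(v)\ge\frac2{\pi^2}\min(qv,\pi)-\frac v2\ge\frac18\min(qv,1).$$
If $u\le1$, all terms of $ZF(u)$ are nonnegative and the first is at least $u$. If $m_{j-1}\le u\le m_j$, the terms after the $j$th are nonnegative, so $ZF(u)\ge q_j/8-\pi q_j/63\ge1$. ∎

### 4.2 The modes of the deviation

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\nu^\perp$. To first order, a deviation from the curve rotates according to the skew-symmetric matrix $\Pi\Omega\Pi$.

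Decompose $\nu^\perp$ orthogonally into invariant lines and planes $E_i$ of this matrix, with eigenvalues $\pm\mathrm i\mu_i$ on $E_i$. Write $y_i$ for the projection of $y$ onto $E_i$, and set
$$\alpha_i=|\mu_i|+1/m_J\le2,\qquad Q(y)=\sum_i\alpha_i|y_i|^2.$$

**Lemma 12.** *We have $|(\Omega\nu)_i|^2\lesssim\alpha_i$. For all $y$, we have $\|\Pi y\|^2\le\Gamma Q(y)$ and $Q(y)\le\Gamma\|y\|^2$.*

*Proof.* Fix $i$ and drop the index. A complex unit eigenvector $f$ belonging to $E_i$ satisfies $\Omega f=\mathrm i\mu f+c\nu$, where $|c|=|\langle f,\Omega\nu\rangle|$. In an orthonormal eigenbasis of $\Omega$, a coordinate with eigenvalue $\mathrm i\omega$ obeys
$$|\omega-\mu|\,|f_\omega|=|c|\,|\nu_\omega|.\tag{4.2}$$
Let $j\ge1$ be minimal with $1/m_j\le\alpha$, so that $\alpha\le2/m_{j-1}$. A coordinate from plane $(j,1)$ has $|\omega-\mu|\le2\alpha$ and $|\nu_\omega|^2\gtrsim1/m_{j-1}\gtrsim\alpha$. Thus $|c|^2\lesssim\alpha$, which is the first claim.

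If $|\omega|>2\alpha$, then $|\omega-\mu|\ge|\omega|/2$. If $|\omega|<\alpha/4$, then $1/m_J<\alpha/4$, and so $|\omega-\mu|\ge\alpha/2$. Using (4.2) on these two ranges gives
$$\|f\|^2\le2\alpha+4|c|^2\|\nu\|_*^2\lesssim q_J^2\alpha,\qquad\|f\|_*^2\le\frac4\alpha+\frac{4|c|^2\|\nu\|_*^2}{\alpha^2}\lesssim\frac{q_J^2}{\alpha}.$$
Up to a constant, the same bounds hold for real unit vectors of $E_i$, which are combinations of $f$ and $\bar f$. Therefore $\|y_i\|^2\lesssim q_J^2\alpha_i|y_i|^2$ and $\alpha_i|y_i|^2\lesssim q_J^2\|y\|^2$. Sum over the at most $4q_J$ indices, using Cauchy–Schwarz for $\|\Pi y\|$. ∎

### 4.3 The level sets

We work in units in which the target has covariance close to $r^2I$, and rescale at the end.

Since $m_J=64^{J(J+1)/2}$, we can choose $\Gamma=e^{C_A\sqrt{\log n}}$ so that $\Gamma\ge C_1q_{J+1}^3$ whenever $m_J\le n^{2A+2}$. Set
$$\sigma=\Gamma^{-11},\quad\delta=\sigma\sqrt n,\quad r=\frac{\sigma n}\lambda,\quad R=\frac{rD}7,\quad H=C_0r,\quad\beta=\frac H{R^2}.$$
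The universal constant $C_0$ is fixed in Lemma 13. We have $\delta/r=\lambda/\sqrt n$, $r=n^{1-o(1)}$ and $\beta H=\Theta(D^{-2})$. Let $J$ be maximal with $\Gamma m_J\le R^2$. Then $m_J\ge R^2/\Gamma^2$.

The two cases of Theorem 5 differ only in one parameter:
$$\epsilon=\lambda_1\beta H\quad(\text{any }\lambda),\qquad\text{or}\qquad\epsilon=2\Gamma/m_J\quad(\lambda\ge\lambda_1).\tag{4.3}$$
The constant $\lambda_1$ is fixed in Lemma 15. In both cases,
$$2\Gamma/m_J\le\epsilon\le\lambda_1\beta H,\qquad\lambda+\epsilon/(\beta H)\ge\lambda_1.\tag{4.4}$$
Put $S=H/\epsilon$.

Write points as $y=(x,z)\in\mathbb R^N\times\mathbb R^{n-N}$. For a *phase* $s$, define
$$e_s=U_{-s}x-x_*,\qquad d_s=\beta|z|^2-3H+\epsilon s,$$
$$g_s(y)=\langle e_s,\nu\rangle-\Phi(e_s)-\chi(d_s).$$
Here $\chi(d)=\max(d,\Lambda d)$, with $\Lambda=\Lambda(\lambda)\ge1$ also fixed in Lemma 15, and
$$\Phi(e)=\Gamma^{-2}\cdot\begin{cases}Q(e)/2,&Q(e)\le1,\\ \sqrt{Q(e)}-1/2,&Q(e)>1.\end{cases}$$
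Each $g_s$ is concave, and $\{g_s=0\}$ is the wall at phase $s$. By Lemma 12,
$$|\Phi(e)-\Phi(e')|\le\Gamma^{-3/2}\|e-e'\|.\tag{4.5}$$

**Lemma 13.** *(a) For $0\le s\le S$, we have $g_s>0$ on the cube $K_0=[-\sqrt3r,\sqrt3r]^n$.*

*(b) If $\|e_s\|\le3\Gamma^{-2}$ at $y$, then $g_{s-u}(y)>g_s(y)$ for all $u>0$. Moreover, the one-sided derivatives $\partial_sg_s(y)$ lie in $[-2,-1/2]$.*

*Proof.* (a) On $K_0$, Lemma 11 gives $|\langle e_s,\nu\rangle|=|\langle x,U_s\nu\rangle|=O(r)$. Also $\Phi(e_s)\le\Gamma^{-3/2}(|x|+\sqrt\Gamma)\le r$. Since $D\ge13\sqrt n$, we have $|z|\le R$, so $\chi(d_s)\le-H$. A large $C_0$ makes $g_s$ positive.

(b) We have $e_{s-u}-e_s=(U_u-I)(x_*+e_s)$, and $\chi$ has slope at least $1$. By (4.1) and (4.5),
$$g_{s-u}-g_s\ge F(u)+\epsilon u-2\min(u,1)\Big(\|e_s\|\|\nu\|_*+\Gamma^{-3/2}\|x_*+e_s\|\Big).$$
The last bracket is $O(1/\Gamma)$. We also have $F(u)+\epsilon u\ge\min(u,1)/65$. For $u\le m_J$ this is Lemma 11, and for larger $u$ it follows from $\epsilon u\ge2\Gamma$. This proves the first claim.

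For the second, use
$$\partial_se_s=-\nu-\Omega e_s\tag{4.6}$$
together with (4.1), (4.5) and $\Lambda\epsilon=o(1)$. These give $\partial_sg_s=-1+o(1)$. ∎

### 4.4 Bounding the deviation from the curve

We first analyze an idealized chain on pairs $(y,s)$. Write $e=e_s$ and $d=d_s$, and let $e_i$ be the projection of $e$ onto $E_i$. Call a state *on track* if
$$1\le s\le S-1,\qquad g_s(y)=0,\qquad|d|\le\Gamma^{-8},\qquad\alpha_i|e_i|^2\le\Gamma^{-6}\ \text{ for all }i.$$
On track we have $Q(e)\le\Gamma^{-5}$. The equation $g_s=0$, Lemma 12 and (4.1) then give
$$|\langle e,\nu\rangle|\le\Gamma^{-7},\qquad\|e\|\le2\Gamma^{-2},\qquad R\le|z|\le2R,\qquad|y|\le(2+o(1))R.\tag{4.7}$$

Write the proposal as $y'=(x+U_sw_x,\ z+w_z)$, where $w=(w_x,w_z)$ is uniform in $\delta B$. Split $w=w_0\nu+w'$ with $w'\perp\nu$, and let $\ell=\Gamma\sigma=\Gamma^{-10}$. Call $w$ *short* if $|w_0|$, $|\Pi w_x|$ and $|\langle w_z,z\rangle|/|z|$ are all at most $\ell$. Applying (3.1) coordinatewise shows that $w$ is short with probability $1-e^{-\Omega(\Gamma)}$.

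Suppose the state is on track and $w$ is short. Moving to $y'$ and advancing the phase by at most $4\ell$ changes $e$ by $O(\ell)$. Throughout this operation, therefore, $|\langle e,\nu\rangle|\le2\Gamma^{-7}$, $\|e\|\le3\Gamma^{-2}$ and $Q(e)\le1$. It follows that $g_s(y')=w_0-a(w')$, where
$$a(w')=\Gamma^{-2}\sum_i\alpha_i\Big(\langle e_i,w_i\rangle+\tfrac12|w_i|^2\Big)+\chi(d+\Delta)-\chi(d),\tag{4.8}$$
$$\Delta=2\beta\langle z,w_z\rangle+\beta|w_z|^2=O(\ell/D).$$
By (4.5), $|a|\le\Gamma^{-3/2}\ell+\Lambda|\Delta|\le\sigma/10$.

The *idealized chain* accepts $w$ if it is short and $w_0>a$. It then moves to $y'$ and advances the phase by the least $u>0$ with $g_{s+u}(y')=0$. By Lemma 13(b),
$$(w_0-a)/2\le u\le2(w_0-a)\le4\ell.$$
Otherwise the chain stays put and $u=0$. Let $\mathbf 1$ be the indicator of acceptance. Since $w_0/\sigma$ is asymptotically standard normal and has variance at most $1$,
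$$\mathbb E\mathbf 1\ge0.4,\qquad\mathbb Eu=\Theta(\sigma).\tag{4.9}$$

The next lemma has no additive error term. This matters because the restoring force on a slow mode is tiny.

**Lemma 14.** *Suppose that, on short proposals, $a(w')=\langle\zeta,w'\rangle+a_0(w')$ with $0\ne\zeta\perp\nu$. Suppose also that reflection in $\zeta^\perp$ preserves $a_0$ and shortness. Then*
$$\mathbb E[\langle\zeta,w\rangle\mathbf 1]=-\Theta(\sigma|\zeta|^2).$$

*Proof.* Pairing each proposal with its reflection gives
$$\mathbb E[\langle\zeta,w\rangle\mathbf 1]=-\tfrac12\,\mathbb E\Big[|\langle\zeta,w\rangle|\ ;\ w\text{ short},\ |w_0-a_0|<|\langle\zeta,w\rangle|\Big].$$
For fixed short $w'$, the allowed $w_0$ form a subinterval of $[-\sigma/10,\sigma/10]$ of length $2|\langle\zeta,w'\rangle|$. This whole interval lies in $\delta B$ when $|w'|^2\le\delta^2(1-\frac1{100n})$.

Consider $\mathrm{vol}(\delta B)^{-1}\int\langle\zeta,w'\rangle^2\,dw'$. Integrating over the short part of that smaller $(n-1)$-dimensional ball gives a lower bound for the absolute value of the expectation. Integrating over the full $(n-1)$-dimensional ball of radius $\delta$ gives an upper bound. Both regions have volume $\Theta(\mathrm{vol}(\delta B)/\sigma)$, and on both the integrand has mean $\Theta(\sigma^2|\zeta|^2)$. ∎

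Start the chain at $s=1$, $x=U_1x_*$ and any $z$ with $d=0$.

**Lemma 15.** *Let $T=\lfloor cS/\sigma\rfloor$ for a small universal $c$. With probability $1-e^{-\Omega(\Gamma)}$, the idealized chain stays on track for $T$ steps, all $T$ proposals are short, and at least $T/3$ are accepted.*

*Proof.* Stop the chain when it first leaves the track. We have $n\le T\le n^{O_A(1)}$ and $\Gamma\gg\log n$, so union bounds over steps and modes are harmless.

*The modes.* Let $Y=\alpha_i|e_i|^2$. While the phase advances, (4.6) gives
$$\partial_se_i=-\Pi\Omega\Pi\,e_i-\langle e,\nu\rangle(\Omega\nu)_i.$$
The first term preserves $|e_i|$. By Lemma 12, the second changes $|e_i|$ by $O(\sqrt{\alpha_i}\,\Gamma^{-7}\ell)$. Since $\sqrt Y=O(\Gamma^{-3})$, it changes $Y$ by $O(\alpha_i\Gamma^{-20})$. Also $\alpha_i|w_i|^2\le\alpha_i\Gamma^{-20}$. So one step changes $Y$ by
$$2\alpha_i\langle e_i,w_i\rangle\mathbf 1+O(\alpha_i\Gamma^{-20})=O(\sqrt{\alpha_i}\,\Gamma^{-13}).$$

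By (4.8), Lemma 14 applies with $\zeta=\Gamma^{-2}\alpha_ie_i$. The first term therefore has mean $-\Theta(\alpha_i\sigma\Gamma^{-2}Y)$. When $Y\ge\Gamma^{-6}/2$, the total drift is $-\Omega(\alpha_i\Gamma^{-19})$. Apply Lemma 8 with $G=\Gamma^{-6}$. The exponent is
$$\mu G/b^2\gtrsim\frac{\alpha_i\Gamma^{-19}\,\Gamma^{-6}}{\alpha_i\Gamma^{-26}}=\Gamma.$$

*The radial variable.* One step changes $d$ by $\Delta\mathbf 1+\epsilon u=O(\ell/D)$. Suppose $|d|\ge\Gamma^{-8}/2$. Then $\chi$ is linear across the step, with slope $\chi'=1$ if $d<0$ and $\chi'=\Lambda$ if $d>0$. Lemma 14 with $\zeta=2\chi'\beta z$ gives
$$\mathbb E[2\beta\langle z,w_z\rangle\mathbf 1]=-\Theta(\chi'\beta H\sigma).$$
Since $|w_z|^2\ge\delta^2/2$ with probability $1-o(1)$, we also have
$$\mathbb E[\beta|w_z|^2\mathbf 1]=\Theta(\beta\delta^2)=\Theta(\lambda\beta H\sigma).$$
Together with (4.9), this shows that the drift of $d$ is
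$$\beta H\sigma\Big[\Theta\Big(\lambda+\frac\epsilon{\beta H}\Big)-\Theta(\chi')\Big].\tag{4.10}$$

The implied constants in (4.10) do not depend on $\lambda$, $\lambda_1$ or $\Lambda$. By (4.4), a large universal $\lambda_1$ makes the bracket at least $1$ when $\chi'=1$. Taking $\Lambda$ to be a large multiple of $\lambda+\lambda_1$ makes it at most $-1$ when $\chi'=\Lambda$. So $d$ drifts toward zero at rate $\Omega(\sigma/D^2)$. Apply Lemma 8 to $d$ and to $-d$ with $G=\Gamma^{-8}$. The exponent is again $\Omega(\sigma\Gamma^{-8}/\ell^2)=\Omega(\Gamma)$.

*The phase.* Its increments have mean $O(\sigma)$ and are at most $4\Gamma\sigma$. For small $c$, Azuma's inequality keeps $s\le S/2$ up to time $T$, except with probability $e^{-\Omega(T/\Gamma^2)}$. Azuma's inequality and (4.9) also give the number of acceptances. ∎

### 4.5 Proof of main theorem

*Proof of Theorem 5.* For $\theta>0$, define the convex function
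$$V_\theta(y)=\max\Big\{\frac{\mathrm{dist}(y,K_0)}\theta,\ \max_{0\le s\le S}\big(-e^{(S-s)/\theta}g_s(y)\big)\Big\},$$
and let $p_\theta\propto e^{-V_\theta}$ on the ball $3RB$. By Lemma 13(a), $V_\theta$ vanishes exactly on $K_0$.

Keep $n$ fixed and let $\theta\to0$. Then $p_\theta$ tends in total variation to the uniform law on $K_0$, and its covariance $\Sigma_\theta$ tends to $r^2I$. Let $p$ be the isotropic image of $p_\theta$ obtained by centering and applying $\Sigma_\theta^{-1/2}$. The diameter of its support tends to $6D/7<D$. In the original coordinates, the ball walk for $p$ with step size $\lambda/\sqrt n$ is the Metropolis chain for $p_\theta$ with increments $r^{-1}\Sigma_\theta^{1/2}W_t$, where the $W_t$ are independent and uniform in $\delta B$.

Drive the idealized chain and all these Metropolis chains by the same $W_t$, from the same point, and use the same uniform variables for the filter. We claim that, almost surely on the event of Lemma 15, the first $T$ decisions agree for all small $\theta$.

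Let $(y,s)$ be on track. By Lemma 13(b), $g_{s'}(y)$ is positive for $s'<s$ and negative for $s'$ slightly larger than $s$. Consequently,
$$\theta\log V_\theta(y_\theta)\to S-s\ge1\qquad\text{whenever }y_\theta\to y.\tag{4.11}$$
Suppose the decisions have agreed so far. Then the current point and the proposal of the Metropolis chain converge to $y$ and $y'$.

- If the idealized chain accepts, its new state is on track and has a larger phase. By (4.11), the proposal lowers $V_\theta$ for small $\theta$, so the Metropolis chain accepts it.
- If the idealized chain rejects, then almost surely $g_s(y')<0$. Hence $g_{s'}(y')<0$ for some $s'\in(0,s)$. The increase in $V_\theta$ tends to infinity, so the Metropolis chain rejects for small $\theta$.

The claim follows by induction. By (4.11), $V_\theta$ also tends to infinity at every visited point. So for small enough $\theta$, with probability at least $1-1/n$, the walk avoids the bulk for $T$ steps and at least $T/3$ of them are proper.

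It remains to evaluate $S/\sigma=H/(\epsilon\sigma)$. The two choices in (4.3) give
$$\frac{R^2}{\lambda_1H\sigma}=\Theta\Big(\frac{nD^2}\lambda\Big)\qquad\text{and}\qquad\frac{Hm_J}{2\Gamma\sigma}\ge\frac{HR^2}{2\Gamma^3\sigma}\gtrsim\frac{n^3D^2}{\lambda^3\Gamma^{25}}.\qquad∎$$

## 5 Consequences for mixing

*Proof of Corollary 6.* The speedy walk is reversible with respect to the density $\pi$ proportional to $\int_{x+\delta B}\min\{p(x),p(y)\}\,dy$. This function is at most $p(x)\,\mathrm{vol}(\delta B)$, and its integral has a positive limit as $\theta\to0$. So the mass of the bulk tends to $1$ under both $p$ and $\pi$. Theorem 5 now gives the claim about total variation.

Next, take $\theta$ so small that $p$ is within $e^{-D^2}$ in total variation of the uniform law on $[-\sqrt3,\sqrt3]^n$. Let $p(E)\ge1/2$. Gaussian concentration on the cube gives
$$1-p(E+tB)\le Ce^{-ct^2}+e^{-D^2},$$
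and the left side vanishes for $t>D$. Thus $p$ has Gaussian concentration with universal constants. By a theorem of E. Milman [Mil10], a logconcave measure with Gaussian concentration satisfies a log-Sobolev inequality whose constant depends only on the concentration constants. ∎

## 6 Optimality of the bounds

We now prove Theorem 7. We return to isotropic units, so $\delta=\lambda/\sqrt n\le1/8$ and $\sigma=\lambda/n$. The support lies in $DB$.

Let the current point be $x$, with $v=V(x)>600n$. Put
$$M(u)=\mathrm{vol}\big(L_u\cap(x+\delta B)\big),\qquad\bar M=\int_0^\infty e^{-\xi}M(v+\xi)\,d\xi.$$
A proper step can be generated in two stages. First draw $\xi\ge0$ with density $e^{-\xi}M(v+\xi)/\bar M$. Then draw $x'$ uniformly from $L_{v+\xi}\cap(x+\delta B)$.

For a point $y$, write $w=y-x$ and $h=\frac12(\delta^2-|w|^2)_+$. Let $C$ be a convex body with outer normal $\mathbf n$, and let $F$ be a smooth vector field. The divergence theorem gives
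$$\int_{C\cap(x+\delta B)}\langle F,w\rangle=\int_Ch\,\mathrm{div}F-\int_{\partial C}h\,\langle F,\mathbf n\rangle.\tag{6.1}$$

The increment of a proper step has a density that is nonincreasing along rays from the origin. The same holds for a uniform step in $C\cap(x+\delta B)$ when $x\in C$. In either case $|w|$ is stochastically smaller than it is for a uniform point of $\delta B$. Hence
$$\mathbb P(h\le t\sigma^2)\le t\quad(0\le t\le1),\qquad\mathbb Eh\ge\sigma^2/2.\tag{6.2}$$

### 6.1 Small steps

**Lemma 16.** *For $x$ outside the bulk, let $\eta=\eta(x)=\mathbb P(V(x')>V(x))$. Then*
$$\mathbb E|x'|^2-|x|^2\le\delta^2-\max\Big\{149\,\eta^2\delta^2,\ \frac\sigma4\Big(\frac14-\eta\Big)\Big\}.$$

*Proof.* Put $I(u)=\int_{\partial L_u}h\langle y,\mathbf n\rangle$. For $u\ge v$, Lemma 10 gives $\langle y,\mathbf n\rangle\ge1/4\ge2\delta$ on $\partial L_u$. So $\langle x,\mathbf n\rangle\ge\frac12\langle y,\mathbf n\rangle$ wherever $h>0$. Applying (6.1) to the constant field $x$ gives
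$$\mathbb E|x'|^2-|x|^2\le\delta^2-\bar I,\qquad\bar I=\frac1{\bar M}\int_0^\infty e^{-\xi}I(v+\xi)\,d\xi.$$
We bound $\bar I$ in two ways.

*First bound.* The function $\mathcal H(u)=\int_{L_u}h$ is logconcave by Prékopa's theorem and positive near $[v,\infty)$, so it is locally Lipschitz there. Since $V(0)\le n$, we have $L_{u+t}\subseteq(1+\frac t{u-n})L_u$. This gives $I(u)\ge(u-n)\mathcal H'(u)$ almost everywhere. Using (6.2) with $t=\eta/2$,
$$\bar I\ge(v-n)\,\mathbb E[h;\,V(x')>v]\ge599n\cdot\eta^2\sigma^2/4\ge149\eta^2\delta^2.$$

*Second bound.* Since $x\in\partial L_v$, there is a unit vector $e$ with $\langle w,e\rangle\ge0$ on $L_v$. Take a line parallel to $e$ that meets $L_v\cap(x+\delta B)$, and parametrize it by $\langle w,e\rangle$. The ball cuts out an interval $[-\varrho,\varrho]$. Within it, $L_v$ cuts out $[a,b]$ with $a\ge0$, and $L_{v+\xi}$ cuts out an interval with left endpoint $a'\le a$.

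The point $a'$ lies on $\partial L_{v+\xi}$ unless $h$ vanishes there. Since $\varrho-|a'|\ge(b-a)-(a-a')$,
$$h(a')\ge\frac{\min(\varrho,\sigma)}2(\varrho-|a'|)\ge\frac{\min(\varrho,\sigma)}2(b-a)-\frac\sigma2(a-a').$$
Projection does not increase surface area, so integrating over lines gives
$$4I(v+\xi)\ge\int_{\partial L_{v+\xi}}h\ge\frac12\int_{L_v\cap(x+\delta B)}\min(\varrho,\sigma)-\frac\sigma2\big(M(v+\xi)-M(v)\big).$$
Because $\varrho^2\ge2h$, (6.2) shows that a proper step has $\varrho\ge\sigma$ with probability at least $1/2$. Integrating against $e^{-\xi}/\bar M$ yields $4\bar I\ge\frac\sigma2(\frac12-\eta)-\frac\sigma2\eta$. ∎

*Proof of Theorem 7(a).* If $\eta\ge1/8$, the first term of the maximum exceeds $2\delta^2$. Otherwise the second is at least $\sigma/32=\delta^2/(32\lambda)\ge2\delta^2$. So outside the bulk, $|x|^2$ has drift at most $-\delta^2$. The expected hitting time is therefore at most $D^2/\delta^2$. ∎

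### 6.2 Starting at a moderate density

**Lemma 17.** *Assume (1.1). From a point with $V\le v_1$, the speedy walk reaches the bulk within $T=O_\lambda(v_1+n\log(nD)+D^2/\delta^2)$ steps with probability at least $3/4$.*

*Proof.* Let $f=e^{-V}$ and $\hat f(y)=\int_{y+\delta B}\min\{f(y),f\}$, so that $\pi\propto\hat f$. Shrinking $\frac14B$ toward $y$ by the factor $\delta/D$ shows that
$$\hat f(y)\ge f(y)\,e^{-10n}(\delta/4D)^n\,\mathrm{vol}(B).$$
Also $\int\hat f\le\mathrm{vol}(DB)\,\mathrm{vol}(\delta B)$. The density of $X_1$ is $\min\{f(X_0),f\}/\hat f(X_0)$ on $X_0+\delta B$. Hence the law of $X_1$ is at most $e^{v_1+O_\lambda(n\log(nD))}\,\pi$.

We use the forward–backward martingale decomposition of Lyons and Zheng [LZ88]. Let $s_t=\mathrm{sign}(V(X_t)-V(X_{t+1}))$ and $\bar s(x)=\mathbb E[s_t\mid X_t=x]$. Outside the bulk, $\bar s=1-2\eta$.

For the stationary chain, the variables $s_t-\bar s(X_t)$ are martingale differences. By reversibility, so are the variables $-s_t-\bar s(X_{t+1})$ in reversed time. Adding the two sums and applying Azuma's inequality to each gives
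$$\mathbb P_\pi\Big(\sum_{t=1}^T\bar s(X_t)\ge T/4\Big)\le2e^{-cT}.$$
For our chain, this event has probability at most $1/100$ when $T$ is as stated.

Let $\tau$ be the hitting time of the bulk. If the event fails and $\tau>T$, then $\sum_{t=1}^T\eta(X_t)\ge3T/8$, and so $\sum_{t=1}^T\eta(X_t)^2\ge9T/64$. On the other hand, Lemma 16 gives
$$149\,\mathbb E\sum_{t\le T,\ t<\tau}\eta(X_t)^2\le T+1+D^2/\delta^2\le2T.$$
Markov's inequality yields $\mathbb P(\tau>T)\le\frac1{100}+\frac{128}{149\cdot9}<\frac14$. ∎

### 6.3 Bounding the time to lose volume

Let $\mathfrak m$ be the probability measure on increments $w$ with density proportional to $h$. It is logconcave and rotation-invariant. By Lemma 10, we can choose $\varepsilon=\Theta(\sigma\sqrt{\log n})$ with $\mathfrak m(2\varepsilon L_{10n})\ge1/2$. Put
$$\gamma=4n\varepsilon+6=\Theta(\lambda\sqrt{\log n}).$$

**Lemma 18.** *Assume (1.1). Let $L_{10n}\subseteq K'\subseteq K$ be convex bodies with $\mathrm{diam}\,K\le D$ and $\mathrm{vol}\,K\le(1+e^{-\gamma})\,\mathrm{vol}\,K'$. At each time, choose adaptively a convex body $C_t$ with $K'\cup\{X_t\}\subseteq C_t\subseteq K$, and draw $X_{t+1}$ uniformly from $C_t\cap(X_t+\delta B)$. Then the expected time to hit $K'$ is at most $5D^2/\sigma^2$.*

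*Proof.* For $w$ uniform in $\delta B$, let $b(y)=\mathbb P(y+w\in K')$. This function is logconcave, so
$$K''=\{y\in K':b(y)\ge e^{-3\gamma}\}$$
is convex.

*Step 1: $K''$ is almost all of $K'$.* We adapt the local conductance estimate of [KVZ24]. If $b(y)<e^{-3\gamma}$, separation gives $b(y+w)<e^{-3\gamma}$ with probability at least $1/2$. For $y$ uniform in $K'$, the point $y+w$ has density $b/\mathrm{vol}\,K'$. Thus
$$\mathrm{vol}(K'\setminus K'')\le2\int_{b<e^{-3\gamma}}b\le2e^{-3\gamma/2}\int\sqrt b.$$
By (3.1), $b\le e^{-j^2/2}$ at distance at least $j\sigma$ from $K'$. Since $\frac14B\subseteq K'$, we have $\mathrm{vol}(K'+j\sigma B)\le e^{4\lambda j}\,\mathrm{vol}\,K'$. Summing over $j$ gives $\int\sqrt b=O_\lambda(\mathrm{vol}\,K')$. For large $n$, it follows that
$$\mathrm{vol}(K\setminus K'')\le2e^{-\gamma}\,\mathrm{vol}\,K'.$$

*Step 2: points near $K''$.* Call $x$ *near* if $|x-y|\le\sqrt{2\gamma}\,\sigma$ for some $y\in K''$. By (3.1), at least an $e^{-3\gamma}/2$ fraction of $w\in\delta B$ satisfy both $y+w\in K'$ and $\langle w,y-x\rangle\le4\gamma\sigma^2$. For these $w$, the point $y+(1-10\gamma/n)w$ lies in $K'\cap(x+\delta B)$.

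So $b(x)\ge e^{-24\gamma}$, and a step from $x$ hits $K'$ with at least this probability. The expected number of steps taken from near points before the hit is at most $e^{24\gamma}$.

*Step 3: a Lyapunov function.* Consider the probability density on $K$ proportional to $1$ on $K''$ and to $e^\gamma$ on $K\setminus K''$. By Step 1, its normalizing constant is at most $3\,\mathrm{vol}\,K'$. Let $\nabla\varphi$ be the Brenier map from this density to the uniform law on $(1-\varepsilon)K'$. We may take $\varphi$ convex on $\mathbb R^n$, with all gradients in $(1-\varepsilon)K'$.

The Monge–Ampère equation holds almost everywhere for the Alexandrov Hessian [Vil03, Theorems 2.12 and 4.8]. So almost everywhere on $K$,
$$\Delta\varphi\ge n+\log\det\nabla^2\varphi\ge n-2n\varepsilon-\log3+\gamma\,\mathbf 1_{K\setminus K''}.\tag{6.3}$$
Put $\Psi(y)=|y|^2/2-\varphi(y)$. It is $D$-Lipschitz on $K$, so its oscillation there is at most $D^2$.

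Fix a step from $x$ in a body $C$. Apply (6.1) to
$$F(y)=\int_0^1\nabla\Psi(x+sw)\,ds,$$
for which $\langle F,w\rangle=\Psi(y)-\Psi(x)$ and $\mathrm{div}F=\int_0^1s\,\Delta\Psi(x+sw)\,ds$.

To justify this, first mollify $\varphi$. The mollified gradients remain in $(1-\varepsilon)K'$. The mollified Laplacians are nonnegative, and their lower limit satisfies (6.3) almost everywhere. Fatou's lemma then passes the estimates below to the limit.

By (6.3), the interior term satisfies
$$\int_Ch\,\mathrm{div}F\le\tfrac12\,(2n\varepsilon+\log3-\gamma P)\int_Ch.$$
Here $P$ is the probability that $x+sw\notin K''$, where $s$ has density $2s$ on $[0,1]$ and, independently, $w$ has law $\mathfrak m$ conditioned on $C-x$.

For the boundary term, write $F=y-w/2-\bar y$ with $\bar y\in(1-\varepsilon)C$. On $\partial C$ this gives $\langle F,\mathbf n\rangle\ge\frac12\langle2\varepsilon y-w,\mathbf n\rangle$. The function
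$$t\mapsto\log\mathfrak m\big((1-t)(C-x)+2\varepsilon tC\big)$$
is concave. Its derivative at $0$ is $\int_{\partial C}h\langle2\varepsilon y-w,\mathbf n\rangle\big/\int_Ch$, and its value at $1$ is at least $-\log2$. Writing $\kappa=\mathfrak m(C-x)$, we obtain
$$\int_{\partial C}h\langle F,\mathbf n\rangle\ge-\tfrac12\log(2\kappa)\int_Ch.$$
Combining the two terms,
$$\mathbb E\Psi(x')-\Psi(x)\le\frac{\mathbb Eh}2\Big(\frac\gamma2-1+\log\kappa-\gamma P\Big).\tag{6.4}$$

*Step 4: the drift.* Suppose $x$ is not near. If $\kappa\le e^{-\gamma/2}$, the bracket in (6.4) is at most $-1$. Suppose instead that $\kappa>e^{-\gamma/2}$. By separation and (3.1), the segment $[x,x+w]$ meets $K''$ with $\mathfrak m$-probability at most $e^{-\gamma}$. Then $P\ge1-e^{-\gamma/2}\ge1/2$, and the bracket is again at most $-1$.

By (6.2), $\Psi$ therefore has drift at most $-\sigma^2/4$ at points that are not near. At near points its drift is at most $\gamma\delta^2$. For the hitting time $\tau$ of $K'$, optional stopping and Step 2 give
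$$\frac{\sigma^2}4\,\mathbb E\tau\le D^2+e^{24\gamma}(\gamma\delta^2+\sigma^2)=D^2+o(1).\qquad∎$$

### 6.4 Large steps

*Proof of Theorem 7(b).* Set
$$T_1=\lceil10D^2/\sigma^2\rceil\,\lceil\log^2n\rceil,\qquad v_1=4ne^\gamma T_1\log^2n.$$

We first bound the variable $\xi$ in a step from a point with $V=v>v_1$. Moving toward the mode shows that $L_u$ meets $x+\delta B$ for all $u\ge(1-\delta/D)v$. By Brunn–Minkowski, $M^{1/n}$ is concave on this range. So $(\log M)'(u)\le nD/(\delta v)\le1/2$ for $u\ge v$, and hence
$$\mathbb P(\xi>\log^2n)\le e^{-(\log^2n)/2}.$$

Now split the run into rounds. For a round that starts at level $v>v_1$, let $v'$ be the least number that is at least $v_1$ and satisfies
$$\log\mathrm{vol}\,L_{v'}\ge\log\mathrm{vol}\,L_v-e^{-\gamma}/4.$$
The round ends when the walk hits $K'=L_{v'}$. Put $K=L_{v+T_1\log^2n}$. Dilating about the mode gives
$$\log\mathrm{vol}\,K-\log\mathrm{vol}\,L_v\le\frac{nT_1\log^2n}{v}\le e^{-\gamma}/4.$$
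So $K'$ and $K$ satisfy the hypotheses of Lemma 18.

If every $\xi$ is at most $\log^2n$, then the bodies $L_{V(X_t)+\xi}$ used in the first $T_1$ steps of the round lie between $K'$ and $K$. On this event the walk agrees with the process that uses $C_t=L_{V(X_t)+\xi}\cap K$. By Lemma 18 and Markov's inequality, that process hits $K'$ with conditional probability at least $1/2$ in each block of $\lceil10D^2/\sigma^2\rceil$ steps. The round therefore ends within $T_1$ steps, except with probability $n^{-\omega(1)}$.

Each round either reaches $L_{v_1}$ or lowers the log-volume of the current level set by at least $e^{-\gamma}/4$. These sets lie between $\frac14B$ and $DB$, so there are at most $1+4ne^\gamma\log(4D)$ rounds. With probability $1-o(1)$, the walk thus reaches $L_{v_1}$ within $n^3D^2e^{O_{\lambda,A}(\sqrt{\log n})}$ steps. The number $v_1$ obeys the same bound, so Lemma 17 completes the proof. ∎

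Theorem 4 follows from Theorems 5 and 7, using Markov's inequality in case (a).
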